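# How Many Running Averages Does Online Regression Need? Sharp Trade-offs for Estimation and Feature Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online framework of Sun, Wang, Zhu and Barbu keeps about $p^2/2$ running averages and reproduces offline least squares. We determine what is attainable with a fraction $\alpha$ of that number, allowing averages of arbitrary bounded functions fixed before the data arrive. We work in the Gaussian linear model with known identity covariance, noise level $\sigma$ and $\|\beta\|\le R$. The dimension $p$ grows, $n$ is at least a fixed power of $p$, and averages are stored to accuracy $n^{-\gamma}$ with $1/2<\gamma<1$.

The minimax squared error is $(\sigma^2+(1-\alpha)R^2+o(1))p/n$. We also find an explicit signal strength threshold for support recovery. Above it, recovery is possible at every fixed sparsity. Below it, recovery is impossible at every sufficiently large fixed sparsity. Consequently, for fixed but arbitrary sparsity and norm, the framework's signal strength condition remains sufficient with $15/64$ of its averages, and with no smaller fraction. The lower bounds follow from a reduction of arbitrary averages to entries of the Gram matrix.

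## 1 Introduction

Running averages are convenient summaries of a data stream. They do not depend on the order of the observations, they can be merged across machines, and the model can be chosen afterwards. Sun et al. (2018) build a framework for online feature selection on
$$
\mathbf S_{xx}=\frac1n\sum_{i=1}^n x_ix_i^T,\qquad \mathbf S_{xy}=\frac1n\sum_{i=1}^n x_iy_i .
$$
Their Theorem 4.1(a) states that thresholded least squares (OLSth) recovers the support with high probability when the nonzero coefficients exceed $4\sigma\sqrt{\log p/(n\lambda)}$ in magnitude, where $\lambda<\lambda_{\min}(\Sigma)$. They name the quadratic storage as the weakness of the framework. We ask how much of it could be saved by averaging other functions.

Several memory lower bounds are known for regression. Steinhardt and Duchi (2015) treat sparse regression with memory below the dimension. Dagan et al. (2019) prove a quadratic bound for solving about $p$ equations. Sharan et al. (2019) and OpenAI (2026) prove memory–sample trade-offs for nearly or exactly noiseless data. These results concern general streaming algorithms. They cannot answer our question, because in our regime a sequential method with $2p$ numbers is already optimal (Remark 4.1).

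A second line of work restricts the form of the summary. Gribonval et al. (2021) study learning from general empirical averages, and Mai et al. (2023) give sharp bounds for linear sketches of the data matrix. Fletcher et al. (2009) analyze selection from marginal correlations. Closest in spirit, Zhao et al. (2024) show that keeping only diagonal blocks of $\mathbf S_{xx}$ can lose accuracy even when the true covariance is block diagonal. Their analysis concerns particular estimators. We know of no earlier lower bound for this loss that covers arbitrary averages.

This article gives such bounds with exact constants, together with matching methods (Table 1). In the worst case, $o(p^2)$ averages do no better than $\mathbf S_{xy}$ alone. Assuming a large constant sparsity does not remove the quadratic cost of feature selection.

**Table 1.** Limits under Assumption A of Section 2. The last column is sharp in the sense of Theorem 4.2, and $\mathcal I$ is defined in (3).

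| Averages kept | Number | Squared error $\times\, n/p$ | Threshold for $n\beta_{\min}^2/(2\log p)$ |
|---|---|---|---|
| $\mathbf S_{xy}$ | $p$ | $\sigma^2+R^2$ | $\sigma^2+R^2$ |
| Best possible | $o(p^2)$ | $\sigma^2+R^2$ | $\sigma^2+R^2$ |
| Best possible | $\sim\alpha p^2/2$ | $\sigma^2+(1-\alpha)R^2$ | $1/\mathcal I(\alpha)$ |
| $\mathbf S_{xx},\mathbf S_{xy}$ | $\sim p^2/2$ | $\sigma^2$ | $\sigma^2$ |

Section 2 defines the model, Section 3 gives the methods, and Section 4 states the theorems. Section 5 evaluates the formulas and Section 6 discusses their scope. The proofs of the theorems are in the supplementary material at the end.

## 2 Setup and Notation

The observations $z_i=(x_i,y_i)$ are independent with law $P_\beta$, given by
$$
y=x^T\beta+\sigma\epsilon,\qquad (x,\epsilon)\sim N(0,I_{p+1}),\qquad \|\beta\|\le R .
$$
The constants $\sigma,R>0$ are fixed and known. We write $\beta_{\min}$ for the smallest nonzero $|\beta_j|$.

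Symmetric matrices carry the Frobenius inner product. Put $g\odot v=(gv^T+vg^T)/2$ and $q_B(x)=x^TBx-\operatorname{tr}B$, so that $Eq_B^2=2\|B\|_F^2$. For a space $U$ of symmetric matrices, let $\Pi_U$ and $\Lambda$ be the projections onto $U$ and $U^\perp$. Define the symmetric matrix $C(v)$ by
$$
C(v)g=2\Lambda(g\odot v)v,\qquad\text{so that}\qquad g^TC(v)g=2\|\Lambda(g\odot v)\|_F^2\le \|g\|^2\|v\|^2+(g^Tv)^2. \tag{1}
$$

### 2.1 Running Averages

**Definition 2.1.** A *method with $m$ running averages* consists of a measurable map $\phi:\mathbb R^{p+1}\to[-1,1]^m$ and a measurable decoder. Both may depend on $n,p,\sigma,R$ and the sparsity. The decoder receives only
$$
\frac1n\sum_{i=1}^n\phi(z_i)+e,\qquad \|e\|_\infty\le n^{-\gamma}.
$$
Guarantees must hold for every random storage error $e$ obeying this bound.

Some limit on precision is needed, since the digits of one exact real number can hold many sums. For $\gamma>1/2$ the storage error is much smaller than the sampling scale $n^{-1/2}$.

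**Assumption A.** The numbers $\gamma\in(1/2,1)$ and $\alpha\in[0,1]$ are fixed, $p\to\infty$, and
$$
n\ge p^{6/\min(1-\gamma,\ \gamma-1/2)},\qquad m\ge p,\qquad 2m/p^2\to\alpha .
$$

### 2.2 Information in the Averages

Let $\ell=x(y-x^T\beta)/\sigma^2$ be the score and let $V=\operatorname{span}\{1,\phi_1,\dots,\phi_m\}$. Define the symmetric matrix $J(\beta)$ by
$$
u^TJ(\beta)u=\sup\{(E_\beta[\psi\, u^T\ell])^2:\ \psi\in V,\ E_\beta\psi^2\le1\}. \tag{2}
$$
This is the information matrix of the generalized method of moments (Hansen, 1982). It satisfies $0\preceq J\preceq\sigma^{-2}I$.

With $F(d)=1/(\sigma^2+R^2(1-d))$ and $\eta=1-\sqrt{1-\alpha}$, put
$$
\begin{gathered}
\mathcal I_{\rm star}=\eta F(1)+(1-\eta)F(\eta),\qquad
\mathcal I_{\rm clique}=\sqrt\alpha F(\sqrt\alpha)+(1-\sqrt\alpha)F(0),\\
\mathcal I(\alpha)=\max(\mathcal I_{\rm star},\mathcal I_{\rm clique}).
\end{gathered}\tag{3}
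$$
The function $\mathcal I$ is continuous in $(\alpha,R)$ and increasing in $\alpha$.

## 3 Methods

### 3.1 Preliminaries

Fix an orthonormal basis $v_1,\dots,v_p$ and a graph $G$ on $\{1,\dots,p\}$, with loops allowed. Store $\mathbf S_{xy}$ and the entries $v_i^T\mathbf S_{xx}v_j$ for $ij\in G$. To conform to Definition 2.1, each product is divided by $\log^2n$ and clipped to $[-1,1]$, and the decoder undoes the scaling. With $U=\operatorname{span}\{v_i\odot v_j:ij\in G\}$, the decoder evaluates
$$
\tilde{\mathbf S}=I+\Pi_U(\mathbf S_{xx}-I),\qquad \hat\beta=(2I-\tilde{\mathbf S})\mathbf S_{xy} \tag{4}
$$
at the stored values.

**Proposition 3.1.** Under Assumption A, $\hat\beta-\beta=\xi+\zeta$, where $E\|\zeta\|^2=o(1/n)$ uniformly in $\beta$ and $e$, and
$$
\xi=\frac1n\sum_{i=1}^n\big(\sigma\epsilon_ix_i+\Lambda(x_ix_i^T-I)\beta\big),\qquad n\operatorname{Cov}\xi=\sigma^2I+C(\beta).
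$$

*Proof.* Without clipping or storage error, $\zeta=-(\tilde{\mathbf S}-I)(\mathbf S_{xy}-\beta)$. Cauchy–Schwarz gives $E\|\zeta\|^2=O(p^3/n^2)$. Storage errors change $\hat\beta$ by $O(pn^{-\gamma}\log^2n)=o(n^{-1/2})$ in $L^2$. Clipping has probability smaller than every power of $1/n$, and all fourth moments involved are polynomially bounded. The covariance formula follows from $g^T\Lambda(xx^T-I)\beta=q_{\Lambda(g\odot\beta)}(x)$. ∎

### 3.2 Banded Least Squares

**Algorithm 1.**

1. In the standard basis, join each index to its $d$ nearest cyclic neighbours. Take the largest even $d<p$ allowed by the budget $m$.
2. Output $\hat\beta$ from (4).

### 3.3 Feature Selection with a Star or a Clique

Call the first $p_1$ basis vectors the *core*, and let $P_1$ project onto their span. The *star* contains all pairs that meet the core, and the *clique* contains all pairs inside it. Both include the loops on the core. Take $p_1$ as large as the budget allows, so that $p_1/p\to\theta$, and define $D$ as follows:
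$$
\text{star: }\ \theta=\eta,\ \ D=P_1+\theta(I-P_1);\qquad\quad \text{clique: }\ \theta=\sqrt\alpha,\ \ D=\theta P_1 .
$$
Fix a basis for which all entries of $P_1-\theta I$ tend to zero uniformly. A Haar-random basis has this property with high probability, by concentration on the sphere.

**Algorithm 2** (sparsity $k$ known).

1. Use the graph that attains the maximum in (3), and compute $\hat\beta$.
2. Form $\beta^0$ by keeping the $k$ entries of $\hat\beta$ of largest magnitude.
3. With $H=(\sigma^2I+R^2(I-D))^{-1}$, compute $\tilde\beta=\beta^0+H(\hat\beta-\beta^0)/\mathcal I(\alpha)$.
4. Select the $k$ indices with the largest $|\tilde\beta_j|$.

Step 3 is a form of the innovated transform of Hall and Jin (2010). The count $m$ includes only numbers that depend on the data. The fixed basis is part of the description of $\phi$.

## 4 Theoretical Analysis

**Theorem 4.1 (Minimax Risk).** Under Assumption A, with the infimum taken over all methods with $m$ running averages,
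$$
\frac np\,\inf\ \sup_{\|\beta\|\le R,\ e}E\|\hat\beta-\beta\|^2\ \longrightarrow\ \sigma^2+(1-\alpha)R^2 .
$$
Algorithm 1 attains this limit.

Let $\Theta(k,t)$ be the set of vectors with exactly $k$ nonzero entries, $\|\beta\|\le R$ and $\beta_{\min}\ge\sqrt{2t\log p/n}$.

**Theorem 4.2 (Threshold for True Support Recovery).** Suppose Assumption A holds and fix $t>0$.

a) If $t>1/\mathcal I(\alpha)$, then for every fixed $k$, Algorithm 2 recovers the support with probability tending to one, uniformly over $\Theta(k,t)$ and $e$.

b) If $t<1/\mathcal I(\alpha)$, there is a $k_0=k_0(\sigma,R,\alpha,t)$ with the following property. For every fixed $k\ge k_0$ and every sequence of methods with $m$ running averages, the worst-case recovery probability over $\Theta(k,t)$ and $e$ tends to zero.

First-order expansions of (3) show that the star is optimal for $\alpha$ near $0$ and the clique for $\alpha$ near $1$.

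**Corollary 4.1 (Cost of the OLSth Condition).** Suppose Assumption A holds and fix $\sigma$ and $c>\sqrt2$. Uniformly consistent support recovery under $\beta_{\min}\ge c\sigma\sqrt{\log p/n}$ is possible for every fixed $R$ and $k$ if and only if
$$
\alpha\ge1-(1-2/c^2)^2 .
$$

For identity covariance, the condition of Sun et al. has $c=4/\sqrt\lambda$ with any $\lambda<1$. As $\lambda\uparrow1$, the critical fraction is $15/64$.

Both lower bounds come from the next result, which involves neither $n$ nor the storage error. For a set $S$ of $k$ indices, let $b_S=k^{-1/2}\mathbf 1_S$.

**Theorem 4.3 (Reduction to a Graph).** Fix $\sigma,R,\varepsilon>0$. For every sufficiently large $k$, every $p$ sufficiently large given $k$, and every bounded measurable $\phi$ with $m<p^2$ coordinates, there exist

- symmetric weights $W_{ij}\in[0,1]$ with $W_{ii}=0$ and $\sum_{i<j}W_{ij}\le m+1$, and
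- a symmetric matrix $D$ with eigenvalues $d_i=p^{-1}\sum_jW_{ij}$,

such that, for all but a fraction $\varepsilon$ of the $k$-sets $S$,
$$
J(Rb_S)\preceq\big(\sigma^2I+R^2(I-D)\big)^{-1}+\Delta_S,\qquad \Delta_S\succeq0,\quad \operatorname{tr}\Delta_S\le\varepsilon p .
$$

The graph is obtained from the quadratic Hermite parts of the averaged functions, after a mild truncation. Their other components contribute, up to $\Delta_S$, no more than $\mathbf S_{xy}$ does.

**Remark 4.1.** It is essential that $\phi$ is fixed in advance. A standard one-step method computes $\beta^1=\mathbf S_{xy}$ from the first $\lfloor\sqrt n\rfloor$ observations and then adds the average of $x(y-x^T\beta^1)$ over the rest. It stores $2p$ numbers and has risk $(\sigma^2+o(1))p/n$. Our theorems therefore measure the cost of summarizing without adapting to the data.

## 5 Numerical Illustration

**Table 2.** The limits for $\sigma=1$ and $R^2=100$. These are evaluations of the formulas, not simulations.

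| $\alpha$ | 0 | 0.01 | 0.19 | 0.75 | 0.99 | 1 |
|---|---|---|---|---|---|---|
| Estimation: $\sigma^2+(1-\alpha)R^2$ | 101 | 100 | 82 | 26 | 2 | 1 |
| Selection: $1/\mathcal I(\alpha)$ | 101 | 67.1 | 9.10 | 1.96 | 1.10 | 1 |

Selection tolerates a smaller budget much better than estimation. A star measures a fraction of all directions at full efficiency, and these directions already help to locate a sparse vector.

## 6 Discussion

In the model studied here, no choice of bounded functions improves asymptotically on $\mathbf S_{xy}$ together with well-chosen Gram entries. A band is optimal for estimation, and a star or a clique for selection at large constant sparsity.

The lower bounds also hold over any class of unknown covariances containing the identity, but the matching methods use the known covariance. The power of $p$ in Assumption A is large and has not been optimized. Theorem 4.2 does not determine the threshold for a given small sparsity such as $k=2$.

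## Supplementary Material: Proofs

### S1 Proof of Theorem 4.3

We construct functions that are almost orthogonal to $V$ and subtract them from the score. Two general ideas are borrowed. Dimension counting against high-order polynomials is used for random features by Ghorbani et al. (2021), and moment matching is used for statistical queries by Diakonikolas et al. (2017).

Rescale $y$ so that $\sigma^2+R^2=1$. Fix $k\ge200/\sigma^2$ and let $p\to\infty$. Constants in $O(\cdot)$ depend only on $\sigma$, while $O_k(\cdot)$ and $o(\cdot)$ may also depend on $k$. None depends on $\phi$.

Let $S$ be a uniformly random $k$-set, $T$ its complement, $b=b_S$ and $P=P_{Rb}$. Let $Q$ be the standard Gaussian law of $(x,y)$. Then
$$
w=\frac{dP}{dQ}=\frac1\sigma\exp\Big(\frac{y^2}2-\frac{(y-Rb^Tx)^2}{2\sigma^2}\Big),\qquad \|w\|_Q^2=\sigma^{-2}. \tag{5}
$$
Under both laws, $x_T$ is standard Gaussian and independent of $(x_S,y)$. Subvectors and submatrices are padded with zeros when needed.

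**Step 1: a counting inequality.** Conditionally on $y$, each $f\in L^2(Q)$ has an orthogonal Hoeffding decomposition $f=\sum_Lf_L$. Here $f_L$ depends on $(x_L,y)$ and has mean zero in each $x_a$, $a\in L$. Say that $h$ has *order $\nu$* if $h_L=0$ whenever $|L|<\nu$.

Suppose that, for each $S$, $h=h(x_S,y)$ has order $\nu$ and $\|h\|_Q\le M$. Let $\chi$ run over the normalized Hermite polynomials of degree at most two in $x_T$. For $f$ not depending on $S$,
$$
E_S\sum_\chi\langle f,h\chi\rangle_Q^2\le O_k(p^{-\nu})M^2\|f\|_Q^2 . \tag{6}
$$
Indeed, the functions $h\chi$ are orthogonal and involve only sets $L$ with $|L|\le k+2$ and $|L\cap S|\ge\nu$. A fixed $L$ of this size meets the second condition with probability $O_k(p^{-\nu})$. Bessel's inequality gives (6).

**Step 2: removing large values.** We use a coherence-reducing reweighting in the spirit of Cohen et al. (2015). Let
$$
\mathcal B=\{\|x\|_\infty\le2\sqrt{\log p},\ |y|\le(\log p)^{1/4}\}.
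$$
Let $\Psi$ be a vector of functions forming a basis of $\mathbf 1_{\mathcal B}V$ modulo null sets. Starting from $\omega_0=1$, define
$$
G_t=E_Q[\omega_t\Psi\Psi^T],\qquad \omega_{t+1}=\big(1+p^{-3}\Psi^TG_t^{-1}\Psi\big)^{-1}.
$$
By induction, $\omega_t$ decreases to a limit $\omega$. We have $\omega_{t+1}\Psi\Psi^T\preceq p^3G_t$ and
$$
E_Q(1-\omega_{t+1})=p^{-3}\operatorname{tr}(G_t^{-1}G_{t+1})\le1/p .
$$
Put $\lambda=\mathbf 1_{\mathcal B}\sqrt\omega$ and $V'=\lambda V$. Passing to the limit shows that $E_Q(1-\lambda)=o(1)$, and that a $Q$-orthonormal basis $(f_i)$ of $V'$ satisfies $\sum_if_i^2\le p^3$ almost everywhere. The space $V'$ does not depend on $S$.

By (5) and Cauchy–Schwarz, $E_P(1-\lambda)=o(1)$. Hölder's inequality then gives $\|(1-\lambda)u^T\ell\|_P=o(1)\|u\|$. Since $|\lambda\psi|\le|\psi|$,
$$
\sqrt{u^TJu}\le\sup\{E_P[\psi\,u^T\ell]:\psi\in V',\ \|\psi\|_P\le1\}+o(1)\|u\|. \tag{7}
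$$

**Step 3: comparing norms.** We claim that, with probability $1-o(1)$ over $S$,
$$
\|\psi\|_Q^2\le p^{1/3}\|\psi\|_P^2\qquad\text{for all }\psi\in V'. \tag{8}
$$
Let $\iota_s=\mathbf 1\{|x_s|>1\}$ for $s\in S$. A multilinear polynomial of degree at most five on $\{0,1\}^k$ is determined by its values on $\{\sum_s\iota_s\le5\}$. Its $Q$-expectation is therefore a fixed linear combination of these values. Hence there is a function $\varpi$ of $\iota$, supported on this set and bounded by $O_k(1)$, such that $1-\varpi$ has order six. By (6),
$$
E_S\sum_{i,j}\langle f_if_j,1-\varpi\rangle_Q^2\le O_k(p^{-6})\,E_Q\Big(\sum_if_i^2\Big)^2=O_k(1/p).
$$
So with probability $1-o(1)$, all $\psi\in V'$ satisfy $\|\psi\|_Q^2\le2E_Q[\varpi\psi^2]$.

Where $\varpi\psi\ne0$, we have $|b^Tx|\le(10\sqrt{\log p}+k)/\sqrt k$. There, (5) gives $w\ge p^{-50/(k\sigma^2)-o(1)}\ge p^{-1/4-o(1)}$. This proves (8).

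**Step 4: matching one-dimensional marginals.** Put $r=R/\sqrt k$ and $w_s=E_Q[w\mid x_s,y]$. This is the likelihood ratio of a standard Gaussian pair with correlation $r$. Gaussian integration gives
$$
\begin{aligned}
E_P(w_s^{-1}-1)^2&=\frac{1-r^2}{\sqrt{1-4r^2}}-1=O(1/k),\\
E_P(x_s/w_s)^2&=\frac{(1-r^2)(1-2r^2)}{(1-4r^2)^{3/2}}=1+O(1/k).
\end{aligned}\tag{9}
$$
We construct a vector $A=(A_s)_{s\in S}$ of functions of $(x_S,y)$ such that
$$
wA_s-x_s\ \text{ has order two},\qquad E_PAA^T\preceq(1+O(1/k))\big(I+R^2\sigma^{-2}bb^T\big). \tag{10}
$$
Under $P$ and given $y$, the variables $\tilde x_s=(x_s-ry)/\sqrt{1-r^2}$ are standard Gaussian with pairwise correlation $-\vartheta$, where $\vartheta=r^2/(1-r^2)$. Since $E_P[x_s/w_s\mid y]=0$, we can expand
$$
x_s/w_s=\sum_{d\ge1}a_d(y)\mathsf h_d(\tilde x_s)
$$
in normalized Hermite polynomials.

Let $\Gamma_d$ be the $k\times k$ matrix with diagonal entries $1$ and other entries $(-\vartheta)^d$. Its eigenvalue along $b$ is at least $1-(k-1)\vartheta\ge\sigma^2$. Its other eigenvalues are at least $1-\vartheta^2$. Set
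$$
A=\sum_{d\ge1}a_d(y)\,\Gamma_d^{-1}\big(\mathsf h_d(\tilde x_s)\big)_{s\in S}.
$$
Then $E_PAA^T=\sum_d(Ea_d^2)\Gamma_d^{-1}$, and (9) gives the matrix bound in (10).

Moreover, $E_P[\mathsf h_d(\tilde x_s)\mid x_{s'},y]=(\Gamma_d)_{ss'}\mathsf h_d(\tilde x_{s'})$. Therefore
$$
E_Q[wA_s\mid x_{s'},y]=w_{s'}E_P[A_s\mid x_{s'},y]=\delta_{ss'}x_s,
$$
which is the first claim in (10).

**Step 5: functions almost orthogonal to $V'$.** Define the quadratic part of $V'$ by
$$
U=\{E_Q[\psi\,(xx^T-I)]:\psi\in V'\},\qquad \dim U\le m+1 .
$$
For $B\in U^\perp$, the function $q_B$ is $Q$-orthogonal to $V'$. For $g$ supported on $T$, put
$$
B^s=k^{-1/2}\Lambda(g\odot e_s),\qquad B=\sum_{s\in S}B^s=\Lambda(g\odot b),
$$
where $e_s$ is a coordinate vector, and
$$
\tilde q_g=\sum_{s\in S}w_s^{-1}q_{B^s_{TT}}+2x_T^TB_{TS}A .
$$
We claim that
$$
E_S\sum_i\sum_{j\in T}\big(E_P[f_i\tilde q_{e_j}]\big)^2\le p^{o(1)}. \tag{11}
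$$
With $h_s=w/w_s-1$, we have the identity
$$
w\tilde q_g=q_B-q_{B_{SS}}+2x_T^TB_{TS}(wA-x_S)+\sum_{s\in S}h_sq_{B^s_{TT}} .
$$
It suffices to bound the contributions of the four terms separately.

*First two terms.* The first contributes zero. The map $g\mapsto q_{B_{SS}}$ is a contraction into $L^2(Q)$ of rank at most $k^2$, so the second contributes at most $k^2$.

For each remaining term, we bound the contribution of a single $f=f_i$ by $p^{-2+o(1)}$. There are at most $p^2$ such functions. Since $f$ is supported on $\mathcal B$, we may multiply $h_s$ and $wA_s-x_s$ by $\mathbf 1\{|y|\le(\log p)^{1/4}\}$. This preserves their orders. Their $Q$-norms are then at most $p^{o(1)}$, by (9), (10) and $w\le e^{y^2/2}/\sigma$.

*Third term.* By (1), $4\|B_{TS}\|_F^2\le2\|B\|_F^2\le\|g\|^2$. The sum over $j$ is therefore at most
$$
\sum_{s\in S}\sum_{t\in T}\langle f,x_t(wA_s-x_s)\rangle_Q^2 .
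$$
By (6) and (10), its expectation is at most $p^{-2+o(1)}$.

*Fourth term.* Since $E_Q[h_s\mid x_s,y]=0$, symmetry gives
$$
h_s=\sum_{a\in S\setminus\{s\}}\kappa(x_a,y)+h_s' .
$$
Here $h_s'$ has order two, and $\kappa$ is a single function of order one that does not depend on $S$. Both have norm at most $p^{o(1)}$.

For $h=h(x_S,y)$, let $M(h)=E_Q[fh\,(xx^T-I)]_{TT}$. Then
$$
\langle f,hq_{B^s_{TT}}\rangle_Q=k^{-1/2}g^T\Lambda(M(h))e_s .
$$
The sum of squares over $g=e_j$ is thus at most $\|\Lambda(M(h))e_s\|^2$. For $h=h_s'$, this is at most $\|M(h)\|_F^2\le2\sum_\chi\langle f,h\chi\rangle_Q^2$, and (6) applies with $\nu=2$.

For $h=\kappa(x_a,y)$, let $M_a$ be $E_Q[f\kappa(x_a,y)(xx^T-I)]$ with row and column $a$ set to zero. This matrix does not depend on $S$, and $M(h)=(M_a)_{TT}$. It involves only components $f_L$ with $a\in L$ and $|L|\le3$. Hence $\sum_{a=1}^p\|M_a\|_F^2\le6\|\kappa\|_Q^2$. Also,
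$$
\|\Lambda(M(h))e_s\|^2\le2\|\Lambda(M_a)e_s\|^2+4\sum_{s'\in S\setminus\{a\}}\|M_ae_{s'}\|^2 .
$$
Two given distinct indices lie in $S$ with probability at most $(k/p)^2$. Summing over distinct $a,s\in S$ and taking expectations gives $O_k(p^{-2})\sum_a\|M_a\|_F^2\le p^{-2+o(1)}$. This proves (11).

**Step 6: bounding the information.** Let $C_T=C(b)_{TT}$, so that $2B_{TS}b=C_Tg$. Let $u$ be supported on $T$. By (10), $E_P[A(y-Rb^Tx)]=-Rb$. Linear and centered quadratic forms in $x_T$ are orthogonal, so
$$
E_P[\tilde q_g\,u^T\ell]=-R\sigma^{-2}u^TC_Tg .
$$
The part of $\tilde q_g$ that is quadratic in $x_T$ has matrix $(B+\Lambda(g\odot v))_{TT}$, where $v$ is supported on $S$ and $v_s=k^{-1/2}(w_s^{-1}-1)$. By (9), $E_P\|v\|^2=O(1/k)$. Together with (1) and (10), this gives
$$
\begin{aligned}
\|\tilde q_g\|_P^2&\le2\|B_{TT}\|_F^2+4\|B_{TS}\|_F^2+R^2\sigma^{-2}\|C_Tg\|^2+O(k^{-1/2})\|g\|^2\\
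&\le\sigma^{-2}g^TC_T(\sigma^2I+R^2C_T)g+O(k^{-1/2})\|g\|^2 .
\end{aligned}
$$
Take $N=(\sigma^2I+R^2C_T)^{-1}$ and $g=-RNu$. Since $\|u^T\ell\|_P^2=\sigma^{-2}\|u\|^2$ and $I-R^2C_TN=\sigma^2N$,
$$
\|u^T\ell-\tilde q_g\|_P^2\le u^TNu+O(k^{-1/2})\|u\|^2 .
$$
Define $K\succeq0$ by $u^TKu=p^{1/3}\sum_i(E_P[f_i\tilde q_g])^2$. By (11) and Markov's inequality, $\operatorname{tr}K\le\sqrt p$ with probability $1-o(1)$. When (8) holds, each $\psi\in V'$ with $\|\psi\|_P\le1$ satisfies $(E_P[\psi\tilde q_g])^2\le u^TKu$. So (7) yields
$$
\sqrt{u^TJu}\le\sqrt{u^TNu}+O(k^{-1/4})\|u\|+\sqrt{u^TKu}.
$$
Squaring, and applying Young's inequality with weight $k^{-1/4}$, gives
$$
J_{TT}\preceq N+O(k^{-1/4})I+O(k^{1/4})K. \tag{12}
$$

**Step 7: the graph.** Define matrices $C_{aa'}$ by $(C_{aa'})_{ij}=2\langle\Lambda(e_i\odot e_a),e_j\odot e_{a'}\rangle$. Then
$$
C(b)=\frac1k\sum_{a,a'\in S}C_{aa'},\qquad 0\preceq C_{aa}\preceq2I,\qquad \sum_{a,a'}\|C_{aa'}\|_F^2\le4p^2 .
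$$
The last bound holds because these numbers are twice the entries of an orthogonal projection on $\mathbb R^{p\times p}$.

Put $\bar C=p^{-1}\sum_aC_{aa}$. The terms with $a\ne a'$ have total expected Frobenius norm $O_k(1)$. The diagonal terms form a sample mean with expectation $\bar C$ and total variance at most $4p/k$. Hence $\|C(b)-\bar C\|_F\le k^{-1/4}\sqrt p$ with probability at least $1-2k^{-1/4}-o(1)$.

The matrices $J-J_{TT}$ and $C(b)-C_T$ have bounded norm and rank at most $2k$. We now use (12), the resolvent identity, and the bound $\|\cdot\|_*\le\sqrt p\,\|\cdot\|_F$ for the nuclear norm. On the intersection of the events above, they give
$$
J\preceq(\sigma^2I+R^2\bar C)^{-1}+X,\qquad \|X\|_*\le O(k^{-1/4})p+o(p).
$$
Let $v_1,\dots,v_p$ be an orthonormal eigenbasis of $\bar C$. For $i\ne j$, put $W_{ij}=2\|\Pi_U(v_i\odot v_j)\|_F^2$. The matrices $\sqrt2\,v_i\odot v_j$, $i<j$, are orthonormal. Thus $W_{ij}\in[0,1]$ and $\sum_{i<j}W_{ij}\le m+1$. A Hilbert–Schmidt norm does not depend on the basis, so
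$$
v_i^T\bar Cv_i=\frac2p\sum_j\|\Lambda(v_i\odot v_j)\|_F^2\ge1-d_i-\frac1p .
$$
Take $D=\sum_id_iv_iv_i^T$ and $\Delta_S=X_++O(1/p)I$. Choosing $k$ large, and then $p$ large, completes the proof. ∎

### S2 Gaussian Approximation

**Lemma S1.** Suppose Assumption A holds. Under $P_{\beta_0}$, let $\mu_0=E\phi$, $\Sigma_0=\operatorname{Cov}\phi$ and $G_0=E[\phi\ell^T]$. Put $\tau=n^{1-\gamma}/p$ and $\Omega=n\Sigma_0+\tau^2I$. Let $Z_0\sim N(0,I_m)$ be independent of the data. Under $\beta=\beta_0+h/\sqrt n$ with $\|h\|\le p$, the law of $\sum_i\phi(z_i)+\tau Z_0$ is within total variation $o(1)$ of
$$
N(n\mu_0+\sqrt n\,G_0h,\ \Omega), \tag{13}
$$
uniformly in $\phi,\beta_0,h$. The information matrix $J_0=nG_0^T\Omega^{-1}G_0$ of (13) satisfies $J_0\preceq J(\beta_0)$.

*Proof.* We use Lindeberg's method. Let $\Sigma=\operatorname{Cov}_\beta\phi$, and replace the centered summands one at a time by $N(0,\Sigma)$ vectors. At step $t$, a bounded test function is already smoothed by a Gaussian with covariance $\Omega_t=\tau^2I+(t-1)\Sigma$. Its third derivative in direction $v$ is therefore $O(\|\Omega_t^{-1/2}v\|^3)$.

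A centered summand $v$ satisfies
$$
\|\Omega_t^{-1/2}v\|\le2\sqrt m/\tau,\qquad E\|\Omega_t^{-1/2}v\|^2\le m/\max(t-1,\tau^2).
$$
The third moments for the summand and its Gaussian replacement are thus $O(m^{3/2}/(\tau t))$. The total error is $O(m^{3/2}\log n/\tau)=o(1)$.

It remains to compare the resulting Gaussian with (13). For $\mathcal L=dP_\beta/dP_{\beta_0}$, direct integration gives, in $L^2(P_{\beta_0})$,
$$
\|\mathcal L-1\|=O(\|h\|/\sqrt n),\qquad \|\mathcal L-1-h^T\ell/\sqrt n\|=O(\|h\|^2/n).
$$
The vector $\tilde\phi=\Omega^{-1/2}(\phi-\mu_0)$ has covariance at most $I/n$ and norm at most $2\sqrt m/\tau$. After whitening by $\Omega$, the two means therefore differ by $O(\|h\|^2/\sqrt n)$. The covariances differ in Frobenius norm by at most
$$
n\big(E\|\tilde\phi\|^4\big)^{1/2}\|\mathcal L-1\|+\|\mathcal L-1\|^2=O(m\|h\|/\tau+\|h\|^2/n).
$$
Both bounds are $o(1)$, so the Kullback–Leibler divergence tends to zero.

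Finally, $u^TJ_0u=\sup_a(a^TG_0u)^2/(a^T\Omega a/n)\le u^TJ(\beta_0)u$, by (2) with $\psi$ proportional to $a^T(\phi-\mu_0)$. ∎

The error $e=(\tau/n)Z_0\mathbf 1\{\|Z_0\|_\infty\le p\}$ is admissible in Definition 2.1, and it equals $\tau Z_0/n$ with probability $1-o(1)$. Bounds on probabilities in model (13) therefore transfer to every method, up to $o(1)$.

### S3 An Inequality for Degrees

**Lemma S2.** Let $W_{ij}\in[0,1]$ be symmetric, $d_i=p^{-1}\sum_jW_{ij}$ and $\bar d=p^{-1}\sum_id_i$. Then $p^{-1}\sum_iF(d_i)\le\mathcal I(\bar d)$.

*Proof.* Reiher and Wagner (2018, Proposition 3.7 and Lemma 4.1), extending Ahlswede and Katona (1978), prove this inequality for step graphons, with right side given by (3). Their result applies to any $F\in C^3[0,1]$ with $F''>0$ and $F'''\ge0$ that satisfies the following condition. Whenever $t_1<t_2<t_3$, $\delta=t_2-t_1$ and
$$
\frac{F(t_3)-F(t_2)}{t_3-t_2}-\frac{F(t_2)-F(t_1)}{\delta}=F'(t_2)-F'(t_1),
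$$
one has
$$
\begin{aligned}
&2\delta\Big[F(t_1)+\delta F'(t_1)+\tfrac12\delta^2F''(t_1)-F(t_2)\Big]\\
&\qquad+(t_3-t_2)\Big[F(t_1)+\delta F'(t_2)+\delta^2F''(t_2)-F(t_2)\Big]>0 .
\end{aligned}
$$
Our $F$ is a positive multiple of $1/(t_*-t)$ with $t_*>1$, so the derivative conditions hold. By homogeneity, we may take $F(t)=1/(t_*-t)$, $t_*-t_2=1$ and $t_*-t_1=1/v$, where $0<v<1$.

Then $\delta=(1-v)/v$, and the constraint gives $t_3-t_2=v(1-v)/(1+v-v^2)$. The two brackets equal $-\delta^3v^3$ and $\delta^2(v+2)$. The full expression is
$$
\frac{\delta^2v^2(1-v)(1+4v-2v^2)}{1+v-v^2}>0 .\qquad∎
$$

### S4 Proof of Theorem 4.1

*Upper bound.* The entries in one row of $xx^T-I$ are uncorrelated. For Algorithm 1 this gives $\operatorname{tr}C(\beta)=(p-d+1)\|\beta\|^2$. Since $d/p\to\alpha$, Proposition 3.1 gives the claim.

*Lower bound.* Fix $0<R'<R$ and $\varepsilon>0$. Apply Theorem 4.3 at radius $R'$ to obtain $\beta_0=R'b_S$ with $J(\beta_0)\preceq H+\Delta_S$, where $H^{-1}=\sigma^2I+R'^2(I-D)$.

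In model (13), give $h$ the prior $N(0,\varepsilon^{-1}I)$. The posterior is Gaussian with covariance $\Gamma=(J_0+\varepsilon I)^{-1}$. Convexity of the trace of the inverse and $\operatorname{tr}D\le2(m+1)/p$ give
$$
\begin{aligned}
\operatorname{tr}\Gamma&\ge\operatorname{tr}H^{-1}-\|H^{-1}\|^2\operatorname{tr}(\Delta_S+\varepsilon I)\\
&\ge p\big(\sigma^2+(1-\alpha)R'^2-2\varepsilon(\sigma^2+R^2)^2-o(1)\big).
\end{aligned}
$$
The squared norm of a $N(0,\Gamma)$ vector has variance at most $2p/\varepsilon^2$. By Anderson's and Chebyshev's inequalities, every estimator satisfies $\|\hat h-h\|^2\ge\operatorname{tr}\Gamma-\varepsilon p$ with probability $1-o(1)$.

With prior probability $1-o(1)$ we have $\|h\|\le p$, and then $\|\beta_0+h/\sqrt n\|\le R$. Lemma S1 transfers the probability bound to $\hat h=\sqrt n(\hat\beta-\beta_0)$ for any method. Take expectations, and then let $\varepsilon\downarrow0$ and $R'\uparrow R$. ∎

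### S5 Proofs of Theorem 4.2 and Corollary 4.1

*Part a).* Write $\mathcal I=\mathcal I(\alpha)$ and $P_2=I-P_1$. By (1),
$$
C(\beta)=\begin{cases}\|P_2\beta\|^2P_2+P_2\beta\beta^TP_2&\text{for the star},\\ \|\beta\|^2I+\beta\beta^T-\|P_1\beta\|^2P_1-P_1\beta\beta^TP_1&\text{for the clique}.\end{cases}
$$
For $k$-sparse $\beta$, we have $\|P_1\beta\|^2=\theta\|\beta\|^2+o(1)$. Hence
$$
n\operatorname{Cov}\xi\preceq H^{-1}+o(1)I+vv^T,
$$
where $v=P_2\beta$ for the star and $v=\beta$ for the clique.

The matrices $H$ and $HP_2$ are linear combinations of $I$ and $P_1$. So the entries of $H-\mathcal I\,I$ tend to zero uniformly, and $(Hv)_j=o(1)$ uniformly off the support. Thus $n\operatorname{Var}(H\xi)_j$ is at most $\mathcal I+o(1)$ off the support, and it is bounded on the support.

Each summand of $\xi_j$ or $(H\xi)_j$ is a centered Gaussian polynomial of degree two with bounded variance. It is therefore uniformly subexponential. Fix $t'\in(1/\mathcal I,t)$. Bernstein's inequality and a union bound show that, with probability $1-o(1)$,
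$$
\|\xi\|_\infty=O\big(\sqrt{\log p/n}\big),\qquad \max_{j:\beta_j=0}|(H\xi)_j|/\mathcal I\le\sqrt{2t'\log p/n}.
$$
On the support, $(H\xi)_j=O_P(n^{-1/2})$. Also $\|\beta^0-\beta\|_1\le4k\|\hat\beta-\beta\|_\infty$. In the identity
$$
\tilde\beta-\beta=H\xi/\mathcal I+H\zeta/\mathcal I+(I-H/\mathcal I)(\beta^0-\beta),
$$
the last two terms therefore have maximum entry $o_P(\sqrt{\log p/n})$. Since $t'<t$, the $k$ largest $|\tilde\beta_j|$ lie on the support with probability $1-o(1)$. All these bounds are uniform in $\beta$ and $e$.

*Part b).* Let $\mathcal I'$ denote (3) at radius $R'$. Choose $R'<R$ and $\varepsilon,\delta>0$ with $t(\mathcal I'+3\varepsilon)\le1-2\delta$. For large fixed $k$, Theorem 4.3 and Lemma S2 give a set $S$ of size $k-1$ such that $\beta_0=R'b_S$ satisfies
$$
\operatorname{tr}J(\beta_0)\le p(\mathcal I'+2\varepsilon)
$$
for large $p$. By Markov's inequality, the set $\mathcal J=\{j\notin S:J_{jj}(\beta_0)\le\mathcal I'+3\varepsilon\}$ has size at least a positive constant times $p$.

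For $j\in\mathcal J$, let $h_j=\sqrt{2t\log p}\,e_j$. Then $\beta_0+h_j/\sqrt n\in\Theta(k,t)$ for large $p$. In model (13), the log likelihood ratio of $h_j$ against $0$ has law $N(a_j/2,a_j)$ under $h_j$, where $a_j\le2(1-2\delta)\log p$. The likelihood ratio therefore exceeds $p^{1-\delta}$ with probability $o(1)$, uniformly in $j$.

Let $\mathcal E_j$ be the event that the decoder outputs $S\cup\{j\}$. These events are disjoint, so a change of measure gives
$$
\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\Pr\nolimits_{h_j}(\mathcal E_j)\le o(1)+\frac{p^{1-\delta}}{|\mathcal J|}=o(1).
$$
Lemma S1 completes the proof. ∎

*Corollary 4.1.* Here $t=c^2\sigma^2/2$, and the stated condition is $\eta\ge2/c^2$. If $\alpha<1$, then $\sigma^2\mathcal I(\alpha)>\eta$ for every $R$, and $\sigma^2\mathcal I(\alpha)\to\eta$ as $R\to\infty$. If $\alpha=1$, then $\sigma^2\mathcal I(\alpha)=1>2/c^2$. So the condition implies $t\mathcal I(\alpha)>1$ for all $R$, and its failure implies $t\mathcal I(\alpha)<1$ for large $R$. Apply Theorem 4.2. ∎
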